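# Sharp Step Sizes for Nonconvex Big-Data Optimization: a Small-Gain Analysis of the Block-wise Incremental Gradient Method

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines how large the step size of Block-wise Incremental Gradient with Averaging (BIG-A) can be. Carnevale, Notarnicola, and Notarstefano stated that BIG-A approaches the stationary points of a nonconvex finite sum when the step size is below an unspecified threshold. Under the same assumptions, we prove convergence with an explicit threshold and explicit rates. The threshold depends on the Lipschitz constant of partial sums of gradient blocks, and its leading term is exact. It exceeds the best known bound for incremental aggregated gradient methods by a factor that can reach the number of components. We then find the worst-case limit, up to absolute constants, for every number of blocks and components and every value of the curvature parameters. Combining block and component sampling turns out to carry a square-root penalty. Most cyclic orders incur it, whereas the two lexicographic sweeps do not.**

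## I. Introduction

Training a model on a large dataset typically amounts to solving

$$\min_{x\in\mathbb R^n} f(x):=\sum_{s=1}^S f_s(x), \tag{1}$$

where the components $f_s$ are possibly nonconvex and have $L$-Lipschitz gradients. For large $S$ and $n$, Carnevale, Notarnicola, and Notarstefano [1] proposed BIG-A. The method splits $x$ into $B$ blocks, stores every block of every component gradient, and may refresh as little as one stored block per iteration. Their main result [1, Thm. 2.3] asserts convergence for sufficiently small step sizes, provided that no stored block stays idle for more than $T$ iterations. It gives neither a threshold nor a rate, and its proof is sketched.

Related work falls into three groups: (i) aggregated gradient methods, (ii) cyclic methods, and (iii) system-theoretic tools.

For $B=1$, BIG-A is an incremental aggregated gradient method [2]–[4] with delays at most $\tau=T+1$. To our knowledge, the widest range of constant step sizes proved for such methods on nonconvex problems is $\gamma<2/((2\tau+1)SL)$, that is,

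$$\gamma<\gamma_0:=\frac{1}{(T+3/2)SL}. \tag{2}$$

See [5, Lemma 1 and Thm. 1], the closest earlier result, and also [3]. Those works allow regularizers and general bounded delays, but do not refresh single blocks. The delay-adaptive rules of [6] and the analyses in [7], [8] also measure curvature by aggregating the Lipschitz constants of the individual components.

Cyclic coordinate descent can be much slower than gradient descent [9]. Matrix-valued or data-dependent curvature bounds have sharpened the analysis of cyclic block methods [10] and of shuffled stochastic gradient descent [11]. Our problem classes are in that spirit, although the algorithm is different.

On the side of tools, we borrow the gain viewpoint and the Wirtinger inequality from sampled-data control [12], [13], and exponentially weighted norms from small-gain analyses such as [14]. Periodic orbits serve as counterexamples in [15]. The extremal role of Hadamard sign patterns is classical for Schur multipliers, see [16].

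Our contribution is threefold.

1. Theorem 2.3 gives an explicit threshold, with rates, under the assumptions of [1]. It is larger than (2) whenever $T\ge1$. Proposition 2.5 shows that its leading term cannot be improved.
2. Let $M\in[L,SL]$ bound the joint curvature of the components. For convex components, $M$ is just a Lipschitz constant of $\nabla f$. Theorem 2.7 shows that the step-size limit is of exact order
$$\frac{1}{T\min\{\sqrt B\,M,\ \sqrt{SLM}\}}.$$
This improves on (2) by a factor of at least $\sqrt{SL/M}$ for every $B$, and of at least $SL/M$ for $B=1$.
3. Theorem 2.8 shows that most cyclic orders attain this worst case, while the lexicographic sweeps admit step sizes of order $1/(TM)$.

Section II states the results. Section III proves the convergence guarantees, and Section IV builds the matching instances. The Appendix contains two auxiliary results.

*Notation:* The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $1_p$ is the all-one vector of $\mathbb R^p$. We write $x=\mathrm{col}(x_1,\dots,x_B)$. The gradient with respect to $x_b$ is $\nabla_b$, and $P_b\in\mathbb R^{n\times n}$ is the orthogonal projector onto block $b$. A pair $(b,s)$ is called a *cell*.

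## II. BIG-A Algorithm: Setup and Step-Size Limits

Given a step size $\gamma>0$ and a schedule $c^t_{b,s}\in\{0,1\}$, BIG-A reads

$$x_b^{t+1}=x_b^t-\gamma\sum_{s=1}^S d^t_{b,s}, \tag{3a}$$
$$d^{t+1}_{b,s}=d^t_{b,s}+c^t_{b,s}\big(\nabla_bf_s(x^t)-d^t_{b,s}\big). \tag{3b}$$

This is system (9) of [1], the form analyzed there. (Equations (2) and (4b) of [1] differ from it by evident misprints.) The vectors $d$ and $G(x)$ stack all the $d_{b,s}$ and all the $\nabla_bf_s(x)$, respectively. We keep the hypotheses of [1].

**Assumption 2.1:** Every $\nabla f_s$ is $L$-Lipschitz, and $f$ is radially unbounded. ■

**Assumption 2.2:** There is an integer $T\ge0$ such that, for every $t_0\ge0$, each cell has $c^t_{b,s}=1$ for some $t\in[t_0,t_0+T]$. ■

For a set $\mathcal A$ of cells, define the *partial sum*

$$\nabla_{\mathcal A}f:=\sum_{(b,s)\in\mathcal A}P_b\nabla f_s .$$

For $0\le i\le j$, let $\mathcal A(i,j)$ be the set of cells that are not refreshed at any time in $[i,j]$. Let $K$ be a common Lipschitz constant of the maps $\nabla_{\mathcal A(i,j)}f$, and let $L_f\in(0,SL]$ be a Lipschitz constant of $\nabla f$. This adds no assumption, because $K=L_f=SL$ is always admissible. Set

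$$\omega:=\frac{1}{2\sin\frac{\pi}{4T+6}},\qquad \kappa:=\min\{TK+L_f,\ \omega SL\},\qquad \bar\gamma:=\frac1{\kappa+L_f/2}. \tag{4}$$

Finally, let $X:=\{x\mid\nabla f(x)=0\}$, $\Delta^t:=f(x^t)-\min f$, and $R:=\sqrt{S(T+1)}\,\|d^0-G(x^0)\|$.

**Theorem 2.3:** Under Assumptions 2.1 and 2.2, take $\gamma\in(0,\bar\gamma)$ and put $\delta:=1/\gamma-1/\bar\gamma$. From every initial condition $(x^0,d^0)$, system (3) satisfies

$$\operatorname{dist}(x^t,X)\to0,\qquad d^t-G(x^t)\to0, \tag{5}$$

and

$$\Big(\sum_{t=0}^\infty\|\nabla f(x^t)\|^2\Big)^{1/2}\le\frac2\gamma\Big(\sqrt{\frac{\Delta^0}{\delta}}+\frac R\delta\Big). \tag{6}$$

In particular, $\gamma=\bar\gamma/2$ gives $\min_{t<k}\|\nabla f(x^t)\|^2\le32(\Delta^0/\bar\gamma+R^2)/k$. ■

Property (5) is the conclusion of [1, Thm. 2.3]. Concavity of the sine gives $\omega\le1+2T/3$, so $\bar\gamma>\gamma_0$ for all $T\ge1$. Even with the crude choice $K=L_f=SL$, the ratio $\bar\gamma/\gamma_0$ tends to $\pi/2$ as $T\to\infty$.

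The next statement makes [1, Cor. 2.4] quantitative and replaces strong convexity by the Polyak-Łojasiewicz condition.

**Corollary 2.4:** In the setting of Theorem 2.3, suppose that $\|\nabla f\|^2\ge2\mu(f-\min f)$ for some $\mu>0$. Then $x^t$ converges to a minimizer $x^\infty$, and

$$\|x^t-x^\infty\|+\|d^t-G(x^t)\|\le C\big(\sqrt{\Delta^0}+R\big)\exp(-\alpha t),$$

where $C$ does not depend on the initial condition and

$$\alpha:=\min\Big\{\frac{\mu\gamma^2\delta}{16},\ \frac{1}{T+1}\ln\Big(1+\frac\delta{2\kappa}\Big)\Big\}.$$

For $\gamma=\bar\gamma/2$, one has $\alpha\ge\min\{\mu\bar\gamma/64,\ 0.4/(T+1)\}$. ■

Theorem 2.3 covers every $\gamma<1/(TK+\frac32L_f)$. The term $TK$ is sharp, including its coefficient.

**Proposition 2.5:** Let $S\ge3$, $T\ge1$, $K>0$, and $\gamma>1/\big((T-2\lfloor T/S\rfloor)K\big)$. For every block partition, there are a problem and a schedule satisfying Assumptions 2.1 and 2.2 such that all partial sums are $K$-Lipschitz and $f(x^t)\to\infty$ along some trajectory. Moreover, $L_f$ can be taken arbitrarily small. For $S>T$, this applies to every $\gamma>1/(TK)$. ■

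We now express the limit through curvature bounds that can be computed from the data.

**Definition 2.6:** Let $0<L\le M\le SL$. A problem satisfying Assumption 2.1 belongs to $\mathcal F(L,M)$ if there are functions $h_1,\dots,h_S$ such that $h_s+f_s$ and $h_s-f_s$ are convex, each $\nabla h_s$ is $L$-Lipschitz, and $\sum_s\nabla h_s$ is $M$-Lipschitz. We set

$$m:=\min\{B,\ SL/M\}.\qquad■$$

Three cases illustrate the definition.

- The choice $h_s=\frac L2\|x\|^2$ shows that $\mathcal F(L,SL)$ consists of all problems satisfying Assumption 2.1.
- For convex components, take $h_s=f_s$. Then $M$ only needs to be a Lipschitz constant of $\nabla f$, and $SL/M$ can equal $S$.
- Let $f_s(x)=\ell_s(\xi_s^\top x)$, with possibly nonconvex losses satisfying $|\ell_s''|\le1$. Taking $h_s=\frac12(\xi_s^\top x)^2$ gives $L=\max_s\|\xi_s\|^2$ and $M=\|\sum_s\xi_s\xi_s^\top\|$. For isotropic unit-norm data, $SL/M=n$.

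Fix $S$, the block partition, $T$, $L$, and $M$. Let $\gamma^\star$ be the largest number such that (5) holds for all $\gamma\in(0,\gamma^\star)$, all problems in $\mathcal F(L,M)$, all schedules satisfying Assumption 2.2, and all initial conditions.

**Theorem 2.7:** For $T\ge3$,

$$\frac{2}{(T+3/2)(1+\sqrt m)M}\ \le\ \gamma^\star\ \le\ \frac{16}{(T-2)(1+\sqrt m)M}. \tag{7}$$

The left inequality holds for every $T\ge0$. If $M=SL$ and $T\ge3$, then also

$$\frac1{(\omega+1/2)SL}\le\gamma^\star\le\frac2{(T-1)SL}, \tag{8}$$

and the ratio of these two bounds tends to $4/\pi$ as $T\to\infty$. ■

The iteration count is tight as well. For $d^0=G(x^0)$, Theorem 2.3 and Lemma 3.2 below give $\|\nabla f(x^t)\|\le\epsilon$ within $O(T\sqrt mM\Delta^0/\epsilon^2)$ iterations. Conversely, take $f_s=f/S$, where $f$ is the radial Huber function with curvature $M$ and slope $2\epsilon$. The stored gradients remain exact, and each step lowers $f$ by $4\gamma\epsilon^2$, until $f$ reaches $2\epsilon^2/M$. Thus, for $\epsilon^2\le M\Delta^0/4$, every $\gamma\le\gamma^\star$ needs $\Omega(T\sqrt mM\Delta^0/\epsilon^2)$ iterations.

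The last result concerns schedules that refresh exactly one cell per iteration. A *cyclic order* is a bijection $\theta$ from the cells to $\{0,\dots,SB-1\}$, with $c^t_{b,s}=1$ if and only if $t\equiv\theta_{b,s}\pmod{SB}$. Thus $T=SB-1$. The two *sweeps* list the cells block by block and component by component, respectively. Define $\gamma^\star_\theta$ like $\gamma^\star$, but with the schedule fixed to $\theta$.

**Theorem 2.8:** Let $N:=SB\ge16$.

(i) Every cyclic order satisfies $\dfrac1{(N+1/2)\sqrt m\,M}\le\gamma^\star_\theta\le\dfrac{512}{NM}$.

(ii) Both sweeps satisfy $\gamma^\star_\theta\ge\dfrac1{3NM}$.

(iii) For each $\eta\in(0,1)$ there is $C_\eta$, depending only on $\eta$, such that a fraction at least $1-\eta$ of the $N!$ cyclic orders satisfies $\gamma^\star_\theta\le\dfrac{C_\eta}{N\sqrt m\,M}$. ■

Part (iii) is a worst-case statement: the hard problem depends on the order. The upper bounds in Theorems 2.7 and 2.8 are obtained with convex components.

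## III. Proof of the Convergence Guarantees

Section III-A writes (3) as a gradient step in feedback with a memory subsystem. Section III-B bounds the gain of the memory, and Section III-C closes the loop. Section III-D estimates $K$ on $\mathcal F(L,M)$.

### A. BIG-A as a Feedback Interconnection

Introduce

$$v^t:=x^{t+1}-x^t,\qquad e^t_{b,s}:=\nabla_bf_s(x^t)-d^t_{b,s},\qquad u^t_{b,s}:=\nabla_bf_s(x^{t+1})-\nabla_bf_s(x^t),$$

with $v^t=0$ and $u^t=0$ for $t<0$. Let $e_s^t:=\mathrm{col}(e^t_{1,s},\dots,e^t_{B,s})$ and $E^t:=\sum_se^t_s$. System (3) becomes

$$\nabla f(x^t)=E^t-v^t/\gamma, \tag{9a}$$
$$e^{t+1}_{b,s}=(1-c^t_{b,s})e^t_{b,s}+u^t_{b,s}. \tag{9b}$$

For a sequence $z$ and a number $\beta\ge1$, put $\|z\|_{\beta,k}^2:=\sum_{t=0}^{k-1}\beta^{2t}\|z^t\|^2$.

### B. Memory Subsystem

**Lemma 3.1:** For all $\beta\ge1$, $k\ge1$, and $t\ge0$,

$$\|E\|_{\beta,k}\le\beta^{T+1}\big(\kappa\|v\|_{\beta,k}+R\big), \tag{10}$$
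$$\|e^t\|\le\mathbb 1_{\{t\le T\}}\|e^0\|+\sqrt S\,L\sum_{i=1}^{T+1}\|v^{t-i}\|.\qquad■ \tag{11}$$

*Proof:* Split the solution of the linear system (9b) into its free response and its forced response $\hat e$, with $\hat e^0=0$. The free response has norm at most $\|e^0\|$ and vanishes for $t>T$. Its contribution to $\|E\|_{\beta,k}$ is therefore at most $\beta^TR$.

Let $\mathcal A(t,t-1)$ denote the set of all cells. Since $\mathcal A(i,j)$ is empty when $j-i\ge T$,

$$\hat e^t_{b,s}=\sum_{j=\max\{0,\,t-T-1\}}^{t-1}\mathbb 1_{\{(b,s)\in\mathcal A(j+1,t-1)\}}\,u^j_{b,s}. \tag{12}$$

Together with $\|u^j\|\le\sqrt SL\|v^j\|$, this proves (11). We now bound $\hat E^t:=\sum_s\hat e^t_s$ in two ways.

First, sum (12) over the cells before taking norms. The term of index $j$ becomes the increment of $\nabla_{\mathcal A(j+1,t-1)}f$ between $x^j$ and $x^{j+1}$. For $j=t-1$, this map is $\nabla f$. Hence

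$$\|\hat E^t\|\le L_f\|v^{t-1}\|+K\sum_{i=2}^{T+1}\|v^{t-i}\|.$$

A delay of $i$ steps has gain at most $\beta^i$, so $\|\hat E\|_{\beta,k}\le\beta^{T+1}(L_f+TK)\|v\|_{\beta,k}$.

Second, fix a cell and cut $\{0,\dots,k-2\}$ into consecutive runs, starting a new run at each refresh of that cell. A run $J$ with first element $i$ has at most $T+1$ elements, and $\hat e^{t+1}_{b,s}=\sum_{j=i}^tu^j_{b,s}$ for $t\in J$. Lemma A.1 gives

$$\sum_{t\in J}\beta^{2(t+1)}\|\hat e^{t+1}_{b,s}\|^2\le\beta^{2(i+T+1)}\omega^2\sum_{t\in J}\|u^t_{b,s}\|^2\le\beta^{2(T+1)}\omega^2\sum_{t\in J}\beta^{2t}\|u^t_{b,s}\|^2 .$$

Sum over runs and blocks, and use $\sum_b\|u^t_{b,s}\|^2\le L^2\|v^t\|^2$. This yields $\|\hat e_s\|_{\beta,k}\le\beta^{T+1}\omega L\|v\|_{\beta,k}$. Summing over $s$ gives $\|\hat E\|_{\beta,k}\le\beta^{T+1}\omega SL\|v\|_{\beta,k}$, and (10) follows. ■

### C. Closing the Loop

We have $1/\gamma-L_f/2=\kappa+\delta$. The descent lemma and (9a) thus give

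$$\Delta^{t+1}\le\Delta^t+\langle E^t,v^t\rangle-(\kappa+\delta)\|v^t\|^2. \tag{13}$$

*Proof of Theorem 2.3:* Let $V:=\|v\|_{1,k}$. Sum (13) over $t<k$, then apply the Cauchy-Schwarz inequality and (10) with $\beta=1$:

$$0\le\Delta^k\le\Delta^0+RV-\delta V^2.$$

Consequently, for every $k$,

$$V\le\sqrt{\Delta^0/\delta}+R/\delta,\qquad \Delta^k\le\Delta^0+R^2/(4\delta).$$

By (9a) and (10), $\|\nabla f(x)\|_{1,k}\le(\kappa+1/\gamma)V+R$. Since $\kappa+\delta\le1/\gamma$, this proves (6).

The bound on $\Delta^k$ and radial unboundedness confine $x^t$ to a compact set. All limit points lie in $X$ by (6), so $\operatorname{dist}(x^t,X)\to0$. Finally, $v^t\to0$, and (11) gives $e^t\to0$. ■

*Proof of Corollary 2.4:* Let $\beta:=\exp(\alpha)$, $V:=\|v\|_{\beta,k}$, and $R':=\beta^{T+1}R$. The choice of $\alpha$ ensures $\beta^{T+1}\kappa\le\kappa+\delta/2$. Therefore

$$\|E\|_{\beta,k}\le(\kappa+\delta/2)V+R',\qquad\|\nabla f(x)\|_{\beta,k}\le2V/\gamma+R'.$$

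From $1-\beta^{-2}\le2\alpha$ and the Polyak-Łojasiewicz condition,

$$\Delta^t\le\beta^{-2}\Delta^t+(\alpha/\mu)\|\nabla f(x^t)\|^2.$$

Insert this in the right side of (13), multiply by $\beta^{2t}$, and sum over $t<k$:

$$0\le\beta^{2(k-1)}\Delta^k\le\Delta^0+R'V-\frac\delta2V^2+\frac\alpha\mu\Big(\frac{2V}\gamma+R'\Big)^2 .$$

The total coefficient of $V^2$ is at most $-\delta/4$. Hence $V\le C'(\sqrt{\Delta^0}+R)$, with $C'$ independent of $k$ and of the initial condition. It follows that $\|v^t\|\le C'(\sqrt{\Delta^0}+R)\beta^{-t}$. Summing the tail of this geometric bound and using (11) gives the estimate. The limit is stationary, hence a minimizer. For $\gamma=\bar\gamma/2$, use $\delta=1/\bar\gamma\ge\kappa$. ■

### D. Size of the Partial Sums

**Lemma 3.2:** On $\mathcal F(L,M)$, every partial sum $\nabla_{\mathcal A}f$ is $\frac12(1+\sqrt m)M$-Lipschitz. If $\mathcal A$ is the product of a set of blocks and a set of components, then $\nabla_{\mathcal A}f$ is $M$-Lipschitz. ■

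*Proof:* Mollification preserves the convexity and Lipschitz conditions of Definition 2.6, and the mollified gradients converge pointwise. We may thus assume that all $f_s$ and $h_s$ are smooth.

Fix $x$ and $v$. Let $H_s$ and $Q_s$ be the averages of $\nabla^2f_s$ and $\nabla^2h_s$ over the segment $[x,x+v]$. Then

$$-Q_s\preceq H_s\preceq Q_s\preceq LI,\qquad\sum_sQ_s\preceq MI.$$

In particular,

$$\Big\|\sum_s\sigma_sH_s\Big\|\le M\quad\text{whenever all }\sigma_s\in[-1,1]. \tag{14}$$

This settles the product case.

For a general $\mathcal A$, set $\sigma_{b,s}=1$ on $\mathcal A$ and $\sigma_{b,s}=-1$ elsewhere. Then

$$\nabla_{\mathcal A}f(x+v)-\nabla_{\mathcal A}f(x)=\frac12\sum_sH_sv+\frac12g,\qquad g:=\sum_{b,s}\sigma_{b,s}P_bH_sv.$$

It suffices to show that $\|g\|\le\sqrt mM\|v\|$. By (14), each block of $g$ has norm at most $M\|v\|$, so $\|g\|\le\sqrt BM\|v\|$.

For the other bound, polarization gives, for every $w$,

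$$4w^\top H_sv=(w+v)^\top H_s(w+v)-(w-v)^\top H_s(w-v)\le2L\|w\|^2+2v^\top Q_sv .$$

Taking $w=H_sv/L$ yields $\|H_sv\|^2\le L\,v^\top Q_sv$. The matrices $\sum_b\sigma_{b,s}P_b$ are orthogonal, so

$$\|g\|\le\sum_s\|H_sv\|\le\Big(SL\sum_sv^\top Q_sv\Big)^{1/2}\le\sqrt{SLM}\,\|v\|.\qquad■$$

Theorem 2.3 with $L_f=M$ and $K=\frac12(1+\sqrt m)M\ge M$ now proves the lower bounds in (7), (8), and Theorem 2.8(i).

For a sweep, $\mathcal A(i,j)$ is a cyclic interval in a lexicographic order. It is thus a disjoint union of at most three product sets: two partial rows of the array of cells and a set of full rows. Hence $K=3M$ is admissible, and $1/\bar\gamma\le3(N-1)M+\frac32M\le3NM$. This proves Theorem 2.8(ii).

## IV. Worst-Case Instances

Each construction prescribes the sequence $x^t$ and checks that the gradients sampled along it reproduce its increments.

### A. An Uphill Drift

*Proof of Proposition 2.5:* Put $w:=\lfloor T/S\rfloor+1$, $p:=\lfloor(T+1)/w\rfloor$, and $T':=(p-1)w$. Then $p\le S$ and $T+2-w\le pw\le T+1$. Hence $T'\ge T-2\lfloor T/S\rfloor>0$, and $p\ge2$.

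Write $x=\mathrm{col}(z,x')$ with $z\in\mathbb R$. For $s=1,\dots,p$, define

$$\chi_s(z):=\max\{0,\ w-\operatorname{dist}(z,\,sw+pw\mathbb Z)\}.$$

Between consecutive multiples of $w$, one of these functions has slope $1$, one has slope $-1$, and the others vanish. Thus $\sum_s\chi_s\equiv w$, and every subsum is $1$-Lipschitz.

Since $1/(\gamma T')<K$, for every small $\varepsilon>0$ the number $\lambda:=(1/\gamma+\varepsilon)/T'$ satisfies $\lambda+\varepsilon\le K$. Set

$$f_s(x):=\lambda\int_0^z\Big(\frac wp-\chi_s(r)\Big)dr\quad(s\le p),\qquad f_s:=0\quad(s>p).$$

Then add $\varepsilon(\psi(z)+\frac12\|x'\|^2)$ to $f_1$, where $\psi'(z)=\max\{-1,\min\{1,z+1\}\}$.

The sum $f$ equals the added term, so it is radially unbounded and $L_f=\varepsilon$. Every partial sum is $(\lambda+\varepsilon)$-Lipschitz.

Refresh all blocks of component $s$ when $t\equiv sw\pmod{pw}$. This schedule satisfies Assumption 2.2. Along $x^t=\mathrm{col}(t,0)$, component $s\le p$ is always sampled where $\chi_s=w$, and $\psi'=1$ throughout. Each cell therefore receives the same value at all its refreshes, and we initialize it at that value.

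The stored $z$-derivatives sum to $-\lambda T'+\varepsilon=-1/\gamma$, and all other stored entries vanish. Hence $x^t$ solves (3), and $f(x^t)\to\infty$. ■

### B. A Hadamard Cycle

For an integer $N\ge2$, let $q$ be the $2N$-periodic function with $q(t)=N/2-|t|$ on $[-N,N]$. For integers $t$ and $k$, it satisfies

$$q(t+N)=-q(t),\qquad q(t)-q(t-1)=-(-1)^k\ \text{ if }kN<t\le(k+1)N. \tag{15}$$

In the rest of this section, $y\in\mathbb R^p$ collects the first coordinates of blocks $1,\dots,p$, where $p\le B$. The remaining coordinates form $x'$ and stay at zero. The orbits are defined for all $t\in\mathbb Z$, and $d^0$ contains the last values sampled before time $0$. Since $X$ is closed, a periodic orbit through a nonstationary point violates (5).

*Proof of the upper bounds in Theorem 2.7:* Let $N\ge4$ be the even element of $\{T,T+1\}$. Let $p=4^j$ be the largest power of $4$ not exceeding $m$, and put $r:=\lfloor S/p\rfloor$. Then $r\ge S/(2p)\ge M/(2L)$.

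The Kronecker power $U:=(\frac121_41_4^\top-I_4)^{\otimes j}$ is symmetric and orthogonal, has entries $\pm p^{-1/2}$, and satisfies $U1_p=1_p$. The positive entries of each row therefore sum to $(1+\sqrt p)/2$.

Let $a_1,\dots,a_{rp}$ list each column of $U$ exactly $r$ times. Set

$$f_s(x):=\frac\lambda{2r}(a_s^\top y)^2+\frac\lambda{2rp}\|x'\|^2\quad(s\le rp),\qquad\lambda:=\frac4{\gamma(1+\sqrt p)(N-2)},$$

and $f_s:=0$ for $s>rp$. Then $f=\frac\lambda2\|x\|^2$.

Suppose that $\gamma$ is at least the right side of (7). Since $1+\sqrt p\ge(1+\sqrt m)/2$, we get $\lambda\le M/2$ and hence $\lambda/r\le L$. The problem belongs to $\mathcal F(L,M)$, with $h_s=f_s$.

Refresh the cells with $a_{b,s}>0$ when $t\equiv0$, and all other cells when $t\equiv1+N/2$, modulo $N$. Consider $y^t:=q(t-1)1_p$, for which $a_s^\top y^t=q(t-1)$.

The second group of cells always samples zero. The first group is sampled at times $kN$, where $q(kN-1)=(-1)^k(N/2-1)$. For $kN<t\le(k+1)N$, the stored derivatives for each coordinate of $y$ thus sum to

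$$(-1)^k\lambda\,\frac{1+\sqrt p}2\Big(\frac N2-1\Big)=\frac{(-1)^k}\gamma .$$

By (15), $y^t$ solves (3). The orbit is periodic and nonzero, which proves (7).

If $M=SL$, then $p=1$, $r=S$, and every $\lambda\le SL$ is admissible. The cells of the second group then vanish along the whole orbit, so we may take $N=T+1$ and refresh all cells at $t\equiv0$. This proves (8). This special case is a variant of [6, Example 1]. ■

### C. Cyclic Orders

Let $N=SB\ge16$ and $W:=\lfloor N/16\rfloor\ge N/32$. Define the disjoint windows

$$I_+:=\{0,\dots,W-1\},\qquad I_-:=\lceil N/2\rceil+I_+ .$$

For every $i\in I_+$,

$$q(t-1-i)\ge\frac{7N}{16}\quad(t\in I_+),\qquad|q(t-1-i)|\le\frac N{16}\quad(t\in I_-). \tag{16}$$

Cells are now refreshed one at a time. A loss with a dead zone and a saturation makes the sampled value insensitive to the exact time within each window.

**Lemma 4.1:** Let $\theta$ be a cyclic order. Let $A\in\mathbb R^{p\times S}$ be a nonzero matrix with columns $a_s$, such that $a_{b,s}=0$ whenever $\theta_{b,s}\notin I_+\cup I_-$. Define

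$$y^t_b:=\sum_{s:\ \theta_{b,s}\in I_+}a_{b,s}\,q(t-1-\theta_{b,s}). \tag{17}$$

Suppose that, for some $Z>0$, every nonzero column satisfies

$$a_s^\top y^t\ge2Z\quad(t\in I_+),\qquad|a_s^\top y^t|\le Z\quad(t\in I_-). \tag{18}$$

Then (5) fails on some problem in $\mathcal F(L,M)$ whenever

$$\gamma\ge\frac2Z\max\Big\{\frac{\max_s\|a_s\|^2}L,\ \frac{\|A\|^2}M\Big\}.\qquad■ \tag{19}$$

*Proof:* Define the convex function $\phi\ge0$ by $\phi(0)=0$ and

$$\phi'(z)=\operatorname{sign}(z)\min\{\max\{|z|-Z,0\},Z\}.$$

Let $\mathcal D$ be a closed ball containing the periodic sequence $x^t$ with coordinates $y^t$ and $x'=0$. Set

$$f_s(x):=\frac{\phi(a_s^\top y)}{\gamma Z}+\frac M{4S}\operatorname{dist}(x,\mathcal D)^2 .$$

These functions are convex, and their sum is radially unbounded. By (19), $\nabla f_s$ and $\nabla f$ have the respective Lipschitz constants

$$\frac{\|a_s\|^2}{\gamma Z}+\frac M{2S}\le L,\qquad\frac{\|A\|^2}{\gamma Z}+\frac M2\le M.$$

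Hence the problem is in $\mathcal F(L,M)$.

We have $y^{t+N}=-y^t$. By (18), the $y_b$-derivative sampled by cell $(b,s)$ at time $\theta_{b,s}+kN$ equals $(-1)^ka_{b,s}/\gamma$ if $\theta_{b,s}\in I_+$, and is zero otherwise. All other sampled entries vanish. The value is held for $kN<t-\theta_{b,s}\le(k+1)N$, so (15) and (17) give (3a).

Finally, $\langle\nabla f(x^0),x^0\rangle>0$ by (18). The periodic orbit thus contains a nonstationary point. ■

*Proof of the upper bound in Theorem 2.8(i):* By averaging, some cyclic interval of length $W$ contains $k\ge SW/N\ge S/32$ of the times $\theta_{1,s}$. A periodic orbit can be started at any phase, so we may shift time and assume that this interval is $I_+$.

Take $p=1$, with $a_{1,s}=1$ if $\theta_{1,s}\in I_+$ and $a_{1,s}=0$ otherwise. By (16), condition (18) holds with $Z=kN/8$. The right side of (19) is then $\frac{16}N\max\{\frac1{kL},\frac1M\}\le\frac{512}{NM}$. ■

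*Proof of Theorem 2.8(iii):* Let $p:=\lfloor m\rfloor\le\min\{B,S\}$, and draw $\theta$ uniformly. Let $\Sigma\in\mathbb R^{p\times S}$ have entry $\pm1$ where $\theta_{b,s}\in I_\pm$, and entry $0$ elsewhere. Denote its columns by $\sigma_s$.

Let $\nu_s$ count the entries $-1$ in $\sigma_s$. Call $s$ *good* if $\nu_s\ge p/64$, and *bad* otherwise. Put

$$y^t_b:=\sum_{s\text{ good}:\ \theta_{b,s}\in I_+}q(t-1-\theta_{b,s}),\qquad\bar y^t:=\frac SN\sum_{i\in I_+}q(t-1-i).$$

By Lemma A.2, there is $D=D(\eta)\ge1$ such that, with probability at least $1-\eta$,

$$\begin{aligned}
&\#\{s\text{ bad}\}\le DS/p, &&\sum_s(1_p^\top\sigma_s)^2\le D^2pS,\\
&\max_t\|y^t-\bar y^t1_p\|\le DNS,\qquad &&\|\Sigma\|\le D\sqrt S.
\end{aligned} \tag{20}$$

Let $\Gamma:=10^4D$. If $p<\Gamma^2$, then $m$ is bounded in terms of $\eta$, and the claim follows from part (i). Assume therefore that $p\ge\Gamma^2$ and that (20) holds. Good columns exist because $p>D$.

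Set $a_s=0$ for bad $s$. For good $s$, obtain $a_s$ from $\sigma_s$ by adding $(\Gamma\sqrt p-1_p^\top\sigma_s)/\nu_s$ to each entry equal to $-1$. Then $1_p^\top a_s=\Gamma\sqrt p$, and (17) coincides with the sequence $y^t$ just defined.

The correction to a good column has norm at most $8(\Gamma+|1_p^\top\sigma_s|/\sqrt p)$. Bounding the matrix of corrections by its Frobenius norm, we obtain

$$\|a_s\|\le17\sqrt p,\qquad\|A\|\le D\sqrt S+8(\Gamma+D)\sqrt S\le17\Gamma\sqrt S .$$

Let $Z:=\Gamma\sqrt p\,SW/8$. By (16), $\Gamma\sqrt p\,\bar y^t$ is at least $7Z/2$ on $I_+$, and at most $Z/2$ in absolute value on $I_-$. For good $s$,

$$|a_s^\top y^t-\Gamma\sqrt p\,\bar y^t|\le17\sqrt p\,DNS\le544D\sqrt p\,SW\le Z/2 .$$

Thus (18) holds. Since $p/L\le S/M$, the right side of (19) is at most

$$\frac{2\cdot17^2\,\Gamma^2S}{ZM}=\frac{16\cdot17^2\,\Gamma}{\sqrt p\,WM}.$$

The inequalities $p\ge m/2$ and $W\ge N/32$ complete the proof. ■

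## V. Conclusions

The admissible step size of BIG-A is governed by partial sums of gradient blocks. This gives an explicit convergence theorem, with an exact leading term, under the original assumptions. It also determines the step-size limit on every class $\mathcal F(L,M)$ up to absolute constants, and separates sweeps from typical cyclic orders by a factor of order $\sqrt m$. The exact numerical constants in (7) and (8) remain open.

## Appendix

### A. Discrete Wirtinger Inequality

**Lemma A.1 (Fan, Taussky, and Todd [17]):** For real numbers $z_0=0,z_1,\dots,z_\ell$,

$$4\sin^2\Big(\frac\pi{4\ell+2}\Big)\sum_{i=1}^\ell z_i^2\le\sum_{i=1}^\ell(z_i-z_{i-1})^2 .\qquad■$$

Applied coordinatewise to vectors, with $\ell\le T+1$, it gives $\sum_i\|z_i\|^2\le\omega^2\sum_i\|z_i-z_{i-1}\|^2$.

### B. Estimates for a Uniformly Random Order

**Lemma A.2:** For each $\eta\in(0,1)$ there is $D\ge1$, depending only on $\eta$, such that (20) holds with probability at least $1-\eta$. ■

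*Proof:* By Markov's inequality and a union bound, it suffices to show that the four left sides in (20) have expectations $O(S/p)$, $O(pS)$, $O(NS)$, and $O(\sqrt S)$, with absolute constants.

The times of distinct cells are sampled without replacement. Hence, for any function $\psi$ with $|\psi|\le1$, the variables $\psi(\theta_{b,s})$ have nonpositive covariances. Their sum over $k$ distinct cells therefore has variance at most $k$.

*First estimate.* We have $\mathbb E\nu_s=pW/N\ge p/32$ and $\operatorname{Var}\nu_s\le p$. By Chebyshev's inequality, each column is bad with probability at most $4096/p$.

*Second estimate.* Each $1_p^\top\sigma_s$ has mean zero and variance at most $p$.

*Third estimate.* Define $\tilde y^t$ like $y^t$, but summing over good and bad columns alike. Then $\zeta^t:=\tilde y^t-\bar y^t1_p$ has mean zero. The increments of $q$ have modulus one, so each coordinate of $\zeta^{t+1}-\zeta^t$ has variance at most $S$. Hence $\mathbb E\|\zeta^{t+1}-\zeta^t\|\le\sqrt{pS}\le S$. Since $\zeta^{t+N}=-\zeta^t$,

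$$\mathbb E\max_t\|\zeta^t\|\le\frac12\sum_{t=0}^{N-1}\mathbb E\|\zeta^{t+1}-\zeta^t\|\le\frac{NS}2.$$

Moreover, $\max_t\|y^t-\tilde y^t\|\le\frac N2\sqrt p\,\#\{s\text{ bad}\}$. By the first estimate, this has expectation $O(NS)$.

*Fourth estimate.* Pair the $i$-th time of $I_+$ with the $i$-th time of $I_-$. Exchange the two cells of each pair independently with probability $1/2$, which preserves the uniform law. Conditionally on the order before the exchanges, $\Sigma=\sum_i\varepsilon_iF_i$. Here the $\varepsilon_i$ are independent uniform signs, and the matrices $F_i$ have disjoint supports, each with at most two nonzero entries, equal to $\pm1$.

For unit vectors $u$ and $w$, it follows that $\sum_i(u^\top F_iw)^2\le2$. Hoeffding's inequality gives $\mathbb P(|u^\top\Sigma w|>z)\le2\exp(-z^2/4)$.

The unit sphere of $\mathbb R^k$ has a $1/4$-net with at most $9^k$ points, and $\|\Sigma\|$ is at most twice the maximum of $|u^\top\Sigma w|$ over two such nets [18, Secs. 4.2 and 4.4]. Since $p\le S$,

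$$\mathbb P(\|\Sigma\|>2z)\le\min\{1,\ 2\cdot9^{2S}\exp(-z^2/4)\}.$$

Integrating this bound gives $\mathbb E\|\Sigma\|=O(\sqrt S)$. ■
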